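# Tight Bounds for Effective-Balance Design in an Ethereum Staking Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ethereum bounds the balance of each validator identity from below by a reserve and from above by a cap. Zhang and Wang (2026) treat these bounds as design variables and give an example in which a cap raises total stake by 2.6%. We bound what the two instruments can achieve in their model, where costs are quadratic, issuance is a fixed multiple of the square root of total stake, and the designer knows the population.

For every population, some reserve with no cap yields expected stake of at least $\phi^{-2}\approx38.2\%$ of the first best in every equilibrium, where $\phi$ is the golden ratio. No combination of reserves and caps guarantees more. A cap of at least twice the reserve, such as Pectra's, creates no new pure equilibrium with all shares below two-thirds. Tighter caps can help. In the limit of vanishing stake concentration, we find their largest possible stake advantage over the best uncapped design, for each cap-to-reserve ratio. It peaks at $(73-3\sqrt{137})/32\approx1.184$ under the pre-Pectra rule, and no menu of balance tiers exceeds it. In the same limit, we find the largest stake gain compatible with a given number of identities per validator.

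## 1 Introduction

A proof-of-stake protocol pays issuance in return for stake. Ethereum divides this issuance in proportion to effective balances, and it restricts the balance that one identity may carry. Before the Pectra upgrade, the activation threshold and the maximum effective balance were both 32 ETH. Pectra raised the maximum to 2,048 ETH. We call the threshold the *reserve* and the maximum the *cap*.

Zhang and Wang (2026) model the response to these rules in two stages. Validators first choose how many identities to operate and then compete in stake. The designer values total stake and the number of identities. They prove that a mixed equilibrium exists, and they show with two validators that adding a cap at a fixed reserve can improve both objectives. They do not bound such improvements, or ask whether a different reserve could replace the cap.

This paper asks how much stake effective-balance design can attract, and how much of that requires a cap.

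**Our contribution.** We compare designs at a fixed issuance curve. Each quantitative bound covers mixed equilibria of the finite game and has a matching example.

- **A golden-ratio limit.** For every population, some uncapped design attains $\phi^{-2}$ of the first-best stake in every equilibrium. A sufficiently small reserve works unless one validator would hold over 38% of an unconstrained market. No menu of reserves and caps improves the constant, even under the most favorable equilibrium selection.
- **Loose caps are redundant.** If the cap is at least twice the reserve, every pure equilibrium with shares below two-thirds survives the removal of the cap, with the same stakes and identities.
- **The exact value of a tight cap.** As concentration vanishes, a cap adds at most 18.4% to the stake guaranteed by the best reserve alone. We construct populations in which the pre-Pectra rule approaches this advantage over every equilibrium of every loosely capped design.
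- **A security–participation trade-off.** In the same limit, design adds at most 58.7% to the stake of an unconstrained market. With $d$ identities per validator, the largest relative gain falls to $1/(2d)+O(d^{-2})$.

**Paper structure.** Section 2 gives the model and three equilibrium estimates. Sections 3 and 4 study the reserve and the cap. Section 5 relates stake to identity counts, and Section 6 concludes. Full proofs are in the appendices.

### 1.1 Related Work

The game is due to Zhang and Wang (2026), who build on Maheswaran and Başar (2003). We use their characterization of the stake stage. Identity counts commit a validator to a minimum quantity, much as early production does in Saloner (1987).

The closest precedent for Section 3 is budget-feasible procurement. Singer (2010) and Chen, Gravin and Lu (2011) combine a proportional-share rule with the option of hiring a single seller, and we borrow this two-candidate idea. With a fixed budget, a uniform payment rate obtains half of the optimum in large markets, and the best truthful ratio is $1-1/e$ (Anari, Goel and Nikzad, 2014). Our $\phi^{-2}$ is the counterpart of that one-half. It must also withstand market power, commitment and randomized entry.

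Caps on bids can raise effort in contests (Che and Gale, 1998; see also Fu, Wu and Zhu, 2023). Those caps bind a contestant, whereas Ethereum's cap binds an identity. Its main effect is to leave gaps among the feasible totals, a device familiar from delegation (Alonso and Matouschek, 2008).

Our comparison of design classes is in the spirit of Jin, Lu, Tang and Xiao (2019). Chawla, Teng and Tzamos (2019) show that repeated purchases limit the power of a menu, and identity splitting plays a similar role here. Sybil-proof reward rules are studied by Chen, Papadimitriou and Roughgarden (2019) and by Li, Wang and Cartlidge (2026).

## 2 Preliminaries and Model

### 2.1 Model

There are $M$ validators. Validator $i$ has budget $B_i>0$ and cost $C_i(q)=c_iq+\kappa_iq^2/2$, with $c_i>0$ and $\kappa_i\ge0$. If it stakes $q>0$ and its opponents stake $Y$, it earns
$$V_i(q;Y)=q\,p(q+Y)-C_i(q),\qquad p(z)=\alpha/\sqrt z .$$
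Zero stake earns zero. The coefficient $\alpha$ is the same for all designs being compared. Quadratic costs satisfy
$$C_i(s)-C_i(q)=(s-q)\,C_i'\!\left(\tfrac{s+q}{2}\right),\qquad C_i'(\lambda q)\le\lambda C_i'(q)\quad(\lambda\ge1).\tag{1}$$

A *design* $(\underline r,\bar r)$, with $0<\underline r\le\bar r\le\infty$, confines each identity's balance to $[\underline r,\bar r]$. It is *loose* if $\bar r\ge2\underline r$ and *uncapped* if $\bar r=\infty$. More generally, a *tiered design* offers finitely many such intervals, and each identity is assigned to one of them. We then write $\underline r$ for the smallest lower endpoint.

In the first stage, validators simultaneously choose their identities. This confines validator $i$ to an interval $[a_i,b_i]$. Here $a_i\le B_i$ is the sum of its identities' lower endpoints, and $b_i$ is the sum of their upper endpoints, truncated at $B_i$. An inactive validator has the interval $[0,0]$.

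In the second stage, validators observe these intervals and choose stakes $Q_i\in[a_i,b_i]$. We write $S=\sum_iQ_i$ for total stake and $D_{\mathrm{op}}$ for the number of identities. We call a pure outcome *admissible* if $Q_i<2S/3$ for all $i$, which is Assumption 1 of Zhang and Wang. Like them, we apply the payoff formula to all feasible profiles.

### 2.2 The Quantity Reset

Define the demands
$$f_i(z)=\frac{z\,[p(z)-c_i]}{p(z)/2+\kappa_iz},\qquad g_i(z)=\operatorname{proj}_{[a_i,b_i]}f_i(z).$$
Zhang and Wang (2026, Proposition 2, Theorem 1 and Appendix C.3) prove the following for arbitrary positive intervals. Each $g_i(z)/z$ is continuous and nonincreasing. If someone is active, the second stage has a unique equilibrium, called the *reset*. Its total $S$ is the unique solution of $\sum_ig_i(z)=z$, and $Q_i=g_i(S)$. Thus $\sum_ig_i(z)-z$ has the sign of $S-z$.

Direct calculation shows that
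$$f_i(z)-q\ \text{ has the sign of }\ p(z)\Big(1-\frac q{2z}\Big)-C_i'(q).\tag{2}$$
The latter is the marginal payoff at stake $q$ and total $z$. Differentiation gives
$$f_i'(z)=\frac{p(z)}{p(z)+2\kappa_iz}\Big(\frac{3f_i(z)}{2z}-1\Big).\tag{3}$$

An *equilibrium* of a design is a pure or mixed Nash equilibrium of the finite first-stage game, with payoffs evaluated at the reset. Its expected stake and its *concentration* are
$$\bar S=\mathbb E[S],\qquad H=\sum_i\mathbb E[Q_i^2]\big/\bar S^2 .$$
For a pure equilibrium, $H$ is the Herfindahl index of the stakes.

### 2.3 Benchmarks

The *first best* is the largest total whose costs the issuance can cover:
$$S^*=\max\Big\{\sum_iq_i:\ 0\le q_i\le B_i,\ \ \sum_iC_i(q_i)\le\alpha\Big(\sum_iq_i\Big)^{1/2}\Big\}.$$
Equilibrium payoffs are nonnegative, so Jensen's inequality gives $\bar S\le S^*$.

The *unconstrained total* $S_0$ is the equilibrium total when each validator chooses freely from $[0,B_i]$. The shares $\operatorname{proj}_{[0,B_i]}f_i(z)/z$ decrease strictly while positive. Hence $\sum_i\operatorname{proj}_{[0,B_i]}f_i(z)-z$ has the sign of $S_0-z$.

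### 2.4 Equilibrium Estimates

The first lemma limits how much the reset can hurt a deviating validator. For fixed first-stage actions of the opponents, let $S^{-i}$ be the total when $i$ is inactive.

**Lemma 1 (Deviation guarantee).** *For any action of validator $i$, the reset satisfies $S^{-i}\le S\le S^{-i}+2Q_i$. For every positive $t$ in its interval, $i$ earns at least $t\,p(S^{-i}+10t)-C_i(t)$.*

The second lemma bounds the stake of an uncapped design from below.

**Lemma 2 (Reserve guarantee).** *Let $R,z>0$, and let $x_i\in\{0\}\cup[R,B_i]$ satisfy $\sum_ix_i\ge z$. Suppose that whenever $x_i>0$,*

1. *$C_i'(R/2)\le p(z+10R)$, and*
2. *$x_i=R$ or $x_i\le f_i(z)$.*

*Then every equilibrium of $(R,\infty)$ has $\bar S\ge z$.*

The third lemma extracts cost information from an equilibrium. Given a tiered design, let $F$ be the set of totals that some list of identities can hold, ignoring budgets. It contains every multiple of $\underline r$ and no point of $(0,\underline r)$. Each $F\cap[0,b]$ is a finite union of closed intervals. For positive $s\in F$, put
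$$s^-=\sup\big(F\cap[0,s)\big),\qquad m(s)=\frac{s^-+s}{2}.$$
So $m(s)$ is the midpoint of the gap below $s$, and $m(s)=s$ if there is no gap.

**Lemma 3 (Supported stakes).** *Suppose an equilibrium of a tiered design has $\bar S>0$ and $\varepsilon:=H^{1/4}\le1/10$. Then there are $s_i\in F$ with $s_i\le\min\{B_i,\varepsilon^2\bar S\}$ such that*
$$\sum_is_i\ge(1-\varepsilon)\bar S,\qquad C_i'(m(s_i))\le(1+\varepsilon)\,p(\bar S)\quad\text{whenever }s_i>0 .$$

Appendix A proves the three lemmas.

## 3 The Value of a Reserve

An unconstrained market can fall far below the first best. A single validator with linear cost and a large budget has $S_0=S^*/4$. A well-chosen reserve gives a better guarantee in every market. Let $\phi=(1+\sqrt5)/2$.

**Theorem 1 (Golden-ratio limit).**

*(a) For every population, there is a reserve $R$ such that every equilibrium of $(R,\infty)$ has $\bar S\ge S^*/\phi^2$. If no validator's share of $S_0$ exceeds $2-\phi\approx0.382$, every sufficiently small $R$ works.*

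*(b) There is a sequence of populations in which every equilibrium of every tiered design has $\bar S\le(\phi^{-2}+o(1))S^*$, uniformly over designs.*

For part (a), we show that small reserves can fail only if one validator would supply most of the first best. A large reserve then makes this validator stake enough on its own. That fallback outcome is not admissible, and it is used only when the unconstrained market is already concentrated.

Part (b) combines cheap validators with many small expensive ones. Attracting the expensive validators requires paying the same rate to the cheap ones. Nonlinear rewards do not remove this obstacle, because a cheap validator can imitate many expensive ones.

**Proposition 1 (Nonlinear weights).** *Let $w:(0,\infty)\to[0,\infty)$ be arbitrary. Consider the one-shot game in which validators submit finite lists of balances within their budgets. The issuance $\alpha\sqrt S$ is divided among identities in proportion to $w(\text{balance})$, and nothing is paid if all weights vanish. In the populations of Theorem 1(b), every pure Nash equilibrium has $S\le(\phi^{-2}+o(1))S^*$, uniformly in $w$.*

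Appendix B proves both statements.

## 4 The Value of a Cap

Theorem 1 shows that caps do not improve the worst-case guarantee. We now compare capped and uncapped designs on each population separately.

### 4.1 Loose Caps

**Theorem 2 (Loose caps are redundant).** *If $\bar r\ge2\underline r$, every admissible pure equilibrium of $(\underline r,\bar r)$ is an equilibrium of $(\underline r,\infty)$ with the same stakes and identity counts.*

A validator constrained by a loose cap can add an identity without being forced to stake more, so the cap does not bind in equilibrium. After a deviation, it can only restrain the opponents, which favors the deviator. Appendix C.1 gives the proof.

The theorem holds for any number of validators. In particular, Pectra's ratio of 64 adds no point to the set of admissible pure outcomes $(S,D_{\mathrm{op}})$.

### 4.2 Tight Caps

Let $\rho=\bar r/\underline r$. If $\rho<2$, no validator can stake strictly between $\bar r$ and $2\underline r$, and some validators round up. Put $\theta=\min\{1,(2+\rho)/4\}$, and let $\lambda_\rho\ge1$ solve
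$$\lambda^2+\theta\lambda=2.\tag{4}$$

**Theorem 3 (Upper bound on the value of a cap).** *Consider an equilibrium with expected stake $\bar S>0$ and concentration $H\le10^{-4}$. In each case below, there is a reserve $R$ such that every equilibrium of $(R,\infty)$ has expected stake at least $(1-4H^{1/4})\,\bar S/\Gamma$.*

*(a) The design is $(\underline r,\rho\underline r)$, with $R=\underline r$ and $\Gamma=\theta^{-2/3}$.*

*(b) The design is $(\underline r,\rho\underline r)$, with $R\in\{\underline r,2\underline r\}$ and $\Gamma=\lambda_\rho^2$.*

*(c) The design is any tiered design, with $R\in[\underline r,2\underline r]$ and $\Gamma=\lambda_1^2=(73-3\sqrt{137})/32$.*

Budgets may be arbitrarily large, and only the original equilibrium needs low concentration. Table 1 lists some values.

| Cap-to-reserve ratio $\rho$ | 1 | 1.28 | 1.5 | $\ge2$ |
|---|---|---|---|---|
| Reserve held fixed, $\theta^{-2/3}$ | 1.211 | 1.141 | 1.093 | 1 |
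| Reserve re-optimized, $\lambda_\rho^2$ | 1.184 | 1.129 | 1.088 | 1 |

*Table 1: Largest factor by which a cap raises total stake as $H\to0$.*

The idea is as follows. If removing the cap divides total stake by $\lambda^2$, it multiplies the unit reward by $\lambda$. A validator that was willing to stake $s\in F$ will then supply roughly at least
$$y(s,R)=\begin{cases}\max\{R,\min\{s,\lambda m(s)\}\},&s\ge R,\\0,&s<R,\end{cases}$$
under reserve $R$. A low reserve retains small validators, while a high reserve keeps larger ones from contracting. One random reserve handles all stakes at once.

**Lemma 4 (Random reserve).** *In each case of Theorem 3, let $\lambda=\sqrt\Gamma$. There is a finitely supported distribution on the stated reserves such that $\mathbb E[y(s,R)]\ge s/\lambda^2$ for every $s\in F$.*

Appendices C.2 and C.3 prove the lemma and the theorem.

### 4.3 A Matching Construction

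**Theorem 4 (Tightness).** *Fix $1\le\rho<2$. There are two sequences of populations, each population having a common cost function and budgets in $\{1,2\}$, with the following properties. The design $(1,\rho)$ has a unique equilibrium, which is pure and has $S=D_{\mathrm{op}}=N\to\infty$ and $H\to0$. Moreover, uniformly over designs:*

*(a) In the first sequence, every equilibrium of every loose design with reserve at most 1 has $\bar S\le(1+o(1))\,\theta^{2/3}N$.*

*(b) In the second, every equilibrium of every loose design has $\bar S\le(1+o(1))\,N/\lambda_\rho^2$.*

So all three constants in Theorem 3 are optimal, and so is the ratio 2 in Theorem 2. Appendix C.4 gives the proof.

Example 2 of Zhang and Wang has $\rho=1.28$ and gains 2.6% of stake at a fixed reserve. At that ratio, part (a) gives a limiting gain of 14.1%. Part (b) gives 12.9% even against the best reserve.

**Example 1 (The pre-Pectra rule).** Take $\rho=1$ and a unit of 32 ETH. Part (b) has about 37 owners of 32 ETH for every 100 owners of 64 ETH. Under the pre-Pectra rule, all of them stake their entire budgets. With a loose cap and the same reserve, the larger owners contract to about 52 ETH. A reserve of 64 ETH prevents this but excludes the smaller owners. Both choices lose the same amount.

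## 5 The Security–Participation Frontier

The gains above come from balance units that are coarse relative to validators' stakes, whereas many identities require fine units. To quantify this conflict, for $d\ge1$ let $\mu_d\in(1,2^{1/3}]$ be the unique solution of
$$d\,(1-\mu^{-2})=1-\mu/2 .\tag{5}$$
Then $\mu_1^2=2^{2/3}\approx1.587$ and $\mu_d^2=1+1/(2d)+O(d^{-2})$.

**Theorem 5 (Stake versus identities).** *Suppose an equilibrium of a tiered design has $\bar S>0$ and $H\le10^{-4}$. Put $d=\max\{1,\mathbb E[D_{\mathrm{op}}]/M\}$. Then*
$$(1-4H^{1/4})\,\bar S\le\mu_d^2\,S_0 .$$
*Conversely, for every $d\ge1$ there is a sequence of populations in which the design $(1,1)$ has a unique equilibrium, with $H\to0$, $D_{\mathrm{op}}/M\to d$ and $S/S_0\to\mu_d^2$.*

Appendix D gives the proof.

## 6 Discussion

Within this model, a reserve alone provides the best worst-case stake guarantee among tiered designs. A cap can enlarge the admissible pure frontier only when it is less than twice the reserve. When concentration vanishes, the pre-Pectra rule already has the largest possible advantage over uncapped designs.

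The results have several limits. The designer is assumed to know the population, and the constants depend on quadratic costs and square-root issuance. Theorem 3 compares stake only and does not preserve the identity count. The error term $4H^{1/4}$ is not optimized, so Theorems 3 and 5 are sharp only in the limit. For concentrated markets, Theorems 1 and 4 place the largest stake advantage of a cap over the best reserve between $\lambda_1^2\approx1.184$ and $\phi^2$. We leave its exact value open.

## A Proofs in Section 2

### A.1 Proof of Lemma 1

If no opponent is active, then $S^{-i}=0$ and $S=Q_i$. Otherwise let $G=\sum_{j\ne i}g_j$. Adding the demand of $i$ gives $S\ge S^{-i}$. For $z\ge S^{-i}$ we have $G(z)\le z$, so at most one opponent demands more than $2z/3$, and none demands more than $z$.

Each $g_j$ is locally Lipschitz. Almost everywhere, either $g_j'=0$, or $g_j=f_j$ and $g_j'=f_j'$. By (3), $G'\le1/2$ almost everywhere on $[S^{-i},\infty)$. Since $G(S^{-i})=S^{-i}$,
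$$Q_i=S-G(S)\ge(S-S^{-i})/2 .$$

For the payoff bound, suppose first that $Q_i\le5t$. The opponents stake $S-Q_i\le S^{-i}+5t$, and $Q_i$ is a best response. Comparing it with the feasible stake $t$ proves the claim.

Now let $Q_i>5t$, and put $x=Q_i/S$ and $\beta=(Q_i-t)/(2t)>2$. Since $Q_i>a_i$, (2) gives $C_i'(Q_i)\le p(S)(1-x/2)$. By convexity of $C_i$, the payoff is at least
$$Q_ip(S)-C_i(t)-(Q_i-t)\,p(S)(1-x/2)=t\,p(S)(1+\beta x)-C_i(t).$$
It remains to show that $(1+\beta x)^2(S^{-i}+10t)\ge S$. If $x\le1/4$, the left side is at least $(1+4x)(1-2x)S\ge S$. If $x>1/4$, it is at least
$$4\beta x\cdot10t=20x(Q_i-t)\ge16x^2S>S.\qquad\square$$

Since $\mathbb E[S^{-i}]\le\bar S$ and $p$ is convex and decreasing, Jensen's inequality gives a consequence that we use twice. For every positive $t\in F$ with $t\le B_i$,
$$\text{the equilibrium payoff of }i\text{ is at least }\ t\,p(\bar S+10t)-C_i(t).\tag{6}$$

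### A.2 Proof of Lemma 2

Suppose $\bar S<z$, and let $x_i>0$. Since $C_i(R)=R\,C_i'(R/2)$, condition 1 and (6) with $t=R$ show that $i$ has a strictly positive equilibrium payoff. It is therefore active with probability one, and its interval is $[LR,B_i]$ for some $L\ge1$. Condition 2 then gives $g_i(z)\ge x_i$. Thus $\sum_ig_i(z)\ge z$ at every realized profile. So $S\ge z$ with probability one, a contradiction. $\square$

### A.3 Proof of Lemma 3

Rescale stake and money so that $\bar S=\alpha=1$. Let $t_i$ maximize the concave function $\psi_i(q)=(1+\varepsilon)q-C_i(q)$ over $F\cap[0,B_i]$. Let $I_i$ be the event $a_i>t_i$, which depends only on the action of $i$. We read $Q_ip(S)$ as zero when $Q_i=0$.

**Step 1: Bound the stake above $t_i$.** Suppose $I_i$ fails and $Q_i>t_i$. Then $[t_i,Q_i]\subseteq F\cap[0,B_i]$, so $\psi_i'(t_i)\le0$. As $Q_i>a_i$, (2) gives $1+\varepsilon\le C_i'(Q_i)\le p(S)$. Hence, outside $I_i$,
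$$\varepsilon(Q_i-t_i)_+\le Q_i\,(p(S)-1)_+ .$$

Every action that $i$ uses earns at least $t_i-5t_i^2-C_i(t_i)$ in expectation. This follows from (6), or from the option to exit if $t_i=0$. The choice of $t_i$ also gives $C_i(Q_i)-C_i(t_i)\ge(1+\varepsilon)(Q_i-t_i)$. Since $t_i<Q_i$ on $I_i$, these two facts yield
$$\varepsilon\,\mathbb E\big[\mathbf 1_{I_i}(Q_i-t_i)\big]\le\mathbb E\big[\mathbf 1_{I_i}Q_i(p(S)-1)\big]+5\,\mathbb E[Q_i^2].$$
Adding the two cases and summing over $i$,
$$\varepsilon\sum_i\mathbb E(Q_i-t_i)_+\le\mathbb E(\sqrt S-S)_++5H.\tag{7}$$

**Step 2: Bound the fluctuations.** The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) states the following. If $Z$ is a square-integrable function of independent variables and $Z_i$ does not depend on the $i$-th of them, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$. With $Z_i=S^{-i}$, Lemma 1 gives $\operatorname{Var}S\le4H$. Using $\sqrt S\le(1+S)/2$ and $\mathbb E[S]=1$,
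$$\mathbb E(\sqrt S-S)_+\le\tfrac12\mathbb E(1-S)_+=\tfrac14\mathbb E|S-1|\le\varepsilon^2/2 .$$
By (7), $\sum_i\mathbb E(Q_i-t_i)_+\le\varepsilon/2+5\varepsilon^3$.

**Step 3: Truncate.** Let $s_i$ be the largest point of $F$ that is at most $\min\{t_i,\varepsilon^2\}$. If $Q_i\le\varepsilon^2$, then $\min\{Q_i,t_i\}\le s_i$. So in all cases
$$Q_i\le s_i+(Q_i-t_i)_++Q_i^2/\varepsilon^2 .$$
Taking expectations and summing gives $1\le\sum_is_i+\varepsilon/2+5\varepsilon^3+\varepsilon^2\le\sum_is_i+\varepsilon$.

Finally, let $q\in F$ with $q<s_i$. Concavity gives $\psi_i(s_i)\ge\min\{\psi_i(q),\psi_i(t_i)\}=\psi_i(q)$. By (1), this says that $C_i'((q+s_i)/2)\le1+\varepsilon$. Taking the supremum over $q$ completes the proof. $\square$

## B Proofs in Section 3

### B.1 Proof of Theorem 1(a)

Rescale so that $\alpha=1$ and $S^*=\phi^2=\phi+1$. We seek a reserve that guarantees $\bar S\ge1$. Let $(q_i)$ attain the first best, so that $\sum_iC_i(q_i)\le\phi$. Put
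$$x_i=\operatorname{proj}_{[0,B_i]}f_i(1),\qquad u_i=1-x_i/2 .$$

**Step 1: Small reserves.** Suppose $\sum_ix_i\ge1$. If $x_i>0$, then $c_i<1=p(1)$ and $x_i\le f_i(1)$. So Lemma 2 applies with $z=1$ for all sufficiently small $R$. From now on, assume $\sum_ix_i<1$.

**Step 2: A dominant validator.** If $x_i<B_i$, then (2) gives $c_i+\kappa_ix_i\ge u_i$. Hence
$$C_i(q)\ge u_i\,q\,\min\{1,q/(2x_i)\},\tag{8}$$
where the minimum is 1 if $x_i=0$. We claim that
$$C_i(q_i)\ge(q_i-x_i)_+\quad\text{whenever }q_i\le2 .\tag{9}$$
This is trivial if $q_i\le x_i$, and otherwise (8) applies. If $q_i\ge2x_i$, then $u_iq_i=q_i-x_iq_i/2\ge q_i-x_i$. If $q_i<2x_i$, then $u_i\ge1/2$ gives $C_i(q_i)\ge q_i^2/(4x_i)\ge q_i-x_i$.

If every $q_i\le2$, then (9) would give $\phi\ge\phi^2-\sum_ix_i>\phi$. So some $j$ has $q_j>2$, and all others have $q_i<\phi^2-2=1/\phi$. By (8), $C_j(q_j)\ge u_jq_j$. By (9), $C_i(q_i)\ge u_j(q_i-x_i)$ for $i\ne j$. Summing,
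$$\phi\ge u_j\Big(\phi^2-\sum_{i\ne j}x_i\Big)>u_j(\phi+x_j)=\phi+\tfrac12x_j(2-\phi-x_j).\tag{10}$$
Therefore $x_j>2-\phi$. Since $S_0<1$, the share of $j$ in $S_0$ is at least $x_j$. Together with Step 1, this proves the second sentence of part (a).

**Step 3: A reserve that only $j$ accepts.** Let $R=4/\phi^2\in(1,2)$, so that $p(R)=\phi/2$. The average cost of $j$ at $R$ is at most $C_j(q_j)/q_j<\phi/2$. So $j$ profits from staking $R$ alone.

Suppose another validator $l$ has $B_l\ge R$ and $C_l'(R/2)\le\phi/2$. Then $x_l<1-x_j<1/\phi<R/2$. It follows that $u_l\le C_l'(x_l)\le\phi/2$, that is, $x_l\ge2-\phi$. In particular $q_l<2x_l$. Also $u_j<0.81$ and $u_l>0.69$. By (8) and completing the square,
$$C_l(q_l)\ge\frac{u_lq_l^2}{2x_l}\ge u_j\Big(q_l-\frac{u_j}{2u_l}x_l\Big)\ge u_j(q_l-0.6x_l)\ge u_j(q_l-x_l+0.15).$$
This improves (10) to
$$\phi>(1-x_j/2)(\phi+x_j+0.15),\qquad\text{where }x_j<1-x_l<0.62 .$$
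The right side is concave in $x_j$. It equals $\phi+0.15$ at $0$ and exceeds $1.64>\phi$ at $0.62$, a contradiction.

So each $l\ne j$ either cannot afford $R$ or has average cost above $p(R)$ at every feasible positive stake. It is inactive in every equilibrium of $(R,\infty)$. Then $j$ enters with probability one, and $S\ge R>1$. $\square$

### B.2 Proof of Theorem 1(b)

Let $\alpha=1$. Take $n$ cheap validators with budget $1/n$ and cost $q/n$. Add $2n^2$ expensive validators with budget $1/n^2$ and cost $q$. For large $n$, the first best solves $1/n+(S^*-1)=\sqrt{S^*}$, so $S^*\to\phi^2$.

Consider an equilibrium with $\bar S\ge1$. It has $H\le1/n$, so Lemma 3 applies for large $n$, with $\varepsilon\le n^{-1/4}$. If some expensive validator has $s_i>0$, then $1\le(1+\varepsilon)p(\bar S)$, and so $\bar S\le(1+\varepsilon)^2$. Otherwise $(1-\varepsilon)\bar S\le\sum_is_i\le1$. In both cases $\bar S\le1+O(n^{-1/4})$. $\square$

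### B.3 Proof of Proposition 1

Suppose $S>1$. Then some expensive validator stakes an amount $q\in(0,n^{-2}]$ and receives at least $q$. So the total weight $W$ is positive, and this validator's weight is at least $qW/\sqrt S$.

A cheap validator can replace its own list by $k=\lfloor1/(nq)\rfloor$ copies of that validator's list. Then $1/n-1/n^2\le kq\le1/n$. The deviation costs at most $1/n^2$ and earns a reward of at least
$$\sqrt{S-1/n}\cdot\frac{kq}{\sqrt S+kq}\ge\frac{1-O(1/n)}{n}.$$
Hence the cheap validators together receive at least $1-O(1/n)$ in equilibrium. The expensive validators stake at least $S-1$ and receive at least that much. Therefore $\sqrt S\ge S-O(1/n)$, which gives $S\le1+O(1/n)$. $\square$

## C Proofs in Section 4

### C.1 Proof of Theorem 2

For any interval, monotonicity of $g_j(z)/z$ and (3) imply that
$$g_j(z_0)\le2z_0/3\quad\Longrightarrow\quad g_j\text{ is nonincreasing on }[z_0,\infty).\tag{11}$$
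Let the capped equilibrium have counts $L_i$, stakes $Q_i$ and total $S$.

**Step 1: The cap does not bind.** Suppose an active validator has $L_i\bar r<\min\{B_i,f_i(S)\}$, so that $Q_i=L_i\bar r$. Since $(L_i+1)\underline r\le L_i\bar r$, the count $L_i+1$ is feasible, and its interval contains $[Q_i,Q_i+\tau]$ for small $\tau>0$.

This deviation raises demand at $S$, so the total rises. By (11), the opponents' total weakly falls. The deviator therefore earns at least $V_i(Q_i+\tau;S-Q_i)$. By (2), this exceeds $V_i(Q_i;S-Q_i)$ for small $\tau$, a contradiction.

So capped and uncapped demands agree at $S$, and removing the cap leaves the reset unchanged. By (11), they also agree at every $z\ge S$.

**Step 2: No new deviation is profitable.** Exit pays zero under both designs. Suppose that $i$ deviates to $k\ge1$ identities in the uncapped game, leading to own stake $q$ and total $z$. Let $G$ be the opponents' demand in the capped game. Then $G(z)\le z-q$, with equality if $z\ge S$.

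In the capped game, let $i$ choose $\hat k=\lfloor q/\underline r\rfloor\ge k$ identities. Its interval lies in $[k\underline r,B_i]$, and it contains $q$ because $(\hat k+1)\underline r\le\hat k\bar r$. Its demand $\hat g$ therefore satisfies $\hat g(z)=q$. Let $\hat q$ and $\hat z$ be its stake and the total after the reset.

If $z\ge S$, then $(\hat q,\hat z)=(q,z)$. If $z<S$, then $\hat g(z)+G(z)\le z$ gives $\hat z\le z$, and
$$\frac{\hat q}{\hat z}=1-\frac{G(\hat z)}{\hat z}\le1-\frac{G(S)}S=\frac{Q_i}S<\frac23 .$$
By (11), $\hat q=\hat g(\hat z)\ge\hat g(z)=q$.

In both cases $\hat z-\hat q\le z-q$. The capped deviation thus earns at least $V_i(q;\hat z-\hat q)\ge V_i(q;z-q)$. It is not profitable, so neither is the uncapped deviation. $\square$

### C.2 Proof of Lemma 4

Rescale so that $\underline r=1$.

**Case (a).** We have $y(1,1)=1$. A point $s>1$ of $F$ either has $m(s)=s$, or is an integer $k\ge2$ with $s^-=(k-1)\rho<k$. In the latter case,
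$$\frac{m(s)}s=\frac12+\frac{(k-1)\rho}{2k}\ge\theta .\tag{12}$$
Thus $y(s,1)\ge\lambda\theta s=s/\lambda^2$.

**Case (b).** For $\rho\ge2$ this is case (a), so let $\rho<2$. Take $R=1$ with probability $\lambda^{-2}$ and $R=2$ otherwise. If $1\le s<2$, then $y(s,1)=s$, which suffices. If $s=2$, then $m(s)=2\theta$, and (4) gives
$$\mathbb E[y(2,R)]/2=\lambda^{-2}\theta\lambda+1-\lambda^{-2}=\lambda^{-2}.$$
If $s>2$, then (12) with $k\ge3$ gives $y(s,R)/s\ge\min\{1,\lambda(3+2\rho)/6\}$ for both reserves. This is at least $\lambda^{-2}$, because (4) and $1\le\lambda\le1.09$ imply
$$\lambda^3(3+2\rho)=\lambda^3(8\theta-1)=8-8(\lambda^2-1)^2-\lambda^3>6 .\tag{13}$$

**Case (c).** Here $\lambda^2=2-3\lambda/4$. Let $1=v_0<\dots<v_K\le2$ be the left endpoints of the components of $F\cap[1,2]$. For $v\le s$, define
$$e(v,s)=\Big(1-\lambda\frac{v+s}{2s}\Big)_+\le\frac{s-v}{2s},\qquad P_k=\frac{1+e(1,v_k)}{\lambda^2}.$$
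The function $e(1,\cdot)$ is nondecreasing, with $e(1,1)=0$ and $e(1,2)=\lambda^2-1$. So $\lambda^{-2}=P_0\le\dots\le P_K\le1$. Take $R=v_k$ with probability $P_k-P_{k-1}$, where $P_{-1}=0$, and put any remaining probability on $R=2$. There are three kinds of positive $s\in F$.

- Let $s>2$. Since $F$ contains the positive integers, $s^-\ge\lceil s\rceil-1\ge2s/3$. So $y(s,R)/s\ge5\lambda/6\ge\lambda^{-2}$, by (13) with $\rho=1$.
- Let $s\le2$ and $s\notin\{v_1,\dots,v_K\}$. Then $s=1$ or $m(s)=s$. So $y(s,1)=s$, and $R=1$ has probability $\lambda^{-2}$.
- Let $s=v_k$ with $k\ge1$, and put $v=v_{k-1}\le s^-$. Then $y(s,s)=s$, and $y(s,R)\ge(1-e(v,s))s$ for $R\le v$.

In the last case,
$$\frac{\mathbb E[y(s,R)]}s\ge P_k-e(v,s)P_{k-1}=\frac{1+e(1,s)-e(v,s)-e(v,s)\,e(1,v)}{\lambda^2}.$$
The numerator is at least 1 if $e(v,s)=0$. Otherwise, using $s-v\le v$,
$$e(1,s)-e(v,s)=\frac{\lambda(v-1)}{2s}\ge\frac{s-v}{2s}\cdot\frac{v-1}{2v}\ge e(v,s)\,e(1,v),$$
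and the numerator is again at least 1. $\square$

### C.3 Proof of Theorem 3

Rescale so that $\bar S=\alpha=1$, and take $\varepsilon$ and $(s_i)$ from Lemma 3. For any $\lambda\in[1,\sqrt2]$, put $z=(1-4\varepsilon)/\lambda^2$. Since $\varepsilon\le1/10$, we have $\varepsilon^2\le z$ and
$$z+10\varepsilon^2\le\frac{1-2\varepsilon}{\lambda^2}\le\frac1{\lambda^2(1+\varepsilon)^2}.$$
Convexity gives $(1-u/2)^{-2}\le1+3u$ on $[0,1]$. So if $s_i>0$ and $0<x\le\min\{s_i,\lambda m(s_i)\}$, then (1) and $x\le\varepsilon^2$ yield
$$C_i'(x)\le\lambda(1+\varepsilon)\le p(z+10\varepsilon^2)\le p(z)\Big(1-\frac x{2z}\Big).\tag{14}$$
By (2), this implies $x\le f_i(z)$.

Now take $\lambda=\sqrt\Gamma$. By Lemma 4 and averaging, some reserve $R$ in the stated set satisfies
$$\sum_iy(s_i,R)\ge(1-\varepsilon)/\lambda^2\ge z .$$
Put $x_i=y(s_i,R)$. If $x_i>0$, then $R\le x_i\le s_i\le\min\{B_i,\varepsilon^2\}$. Since $R/2\le m(s_i)$, applying (14) to $x=R/2$ gives condition 1 of Lemma 2. If $x_i>R$, applying it to $x=x_i$ gives condition 2. So every equilibrium of $(R,\infty)$ has expected stake at least $z$. $\square$

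### C.4 Proof of Theorem 4

**Step 1: Specify the populations.** Take $n$ large validators with budget 2 and $n_1$ small validators with budget 1.

- For part (a), put $\lambda=\theta^{-1/3}$ and $n_1=0$.
- For part (b), put $\lambda=\lambda_\rho$ and $n_1=\lfloor2n(1-\theta\lambda)\rfloor$.

Let $N=n_1+2n$ and $\alpha=\sqrt N$. In both parts,
$$n_1+2\theta\lambda n=N/\lambda^2+O(1).\tag{15}$$
In part (b), both sides also equal $2n+O(1)$. With $\delta=n^{-1/2}$, give every validator the cost $C$ with $c=\delta$ and $\kappa=(1-2\delta)/(2\theta)$. Then $C'(2\theta)=1-\delta$. We take $n$ large throughout.

**Step 2: Solve the design $(1,\rho)$.** Every feasible total is at most $N$, so the unit reward is at least 1. One identity therefore earns at least $1-C(1)>0$, and inactivity is strictly dominated.

Fix any profile of active opponents of a large validator. With two identities it stakes 2, and we call the total $z$. With one it stakes some $q\in[1,\rho]$, and we call the total $z'$. Both totals are at least $n$, and $|z-z'|\le4$ by Lemma 1. So $|p(z')-p(z)|=O(1/n)$. By (1) and $1+q/2\le2\theta$, the gain from the second identity is
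$$(2-q)\big[p(z)-C'(1+q/2)\big]-q\big[p(z')-p(z)\big]\ge(2-\rho)\delta-O(1/n)>0 .$$
Iterated strict dominance leaves one profile. It has $S=D_{\mathrm{op}}=N$ and $H\le2/N$.

**Step 3: Bound every loose design.** Let its reserve be $R$, so that $F=\{0\}\cup[R,\infty)$. The case $R>1$ arises only in part (b). There the small validators are excluded, and $S\le2n=N/\lambda^2+O(1)$.

Let $R\le1$, and consider an equilibrium with $\bar S\ge N/\lambda^2$. Then $p(\bar S)\le\lambda$ and $H\le2/\bar S=O(1/n)$. Apply Lemma 3. A large validator has either $s_i\le R\le1$, or $m(s_i)=s_i$ and hence $\kappa s_i\le(1+\varepsilon)\lambda$. In both cases $s_i\le2\theta\lambda+o(1)$. By (15),
$$(1-\varepsilon)\bar S\le n_1+2\theta\lambda n+o(n)=(1+o(1))\,N/\lambda^2 .$$
All error terms are bounded independently of the design and the equilibrium. $\square$

## D Proof of Theorem 5

**Upper bound.** Rescale so that $\bar S=\alpha=1$, take $(s_i)$ from Lemma 3, and write $\mu=\mu_d$. Put $x_i=\min\{s_i,\mu m(s_i)\}$ if $s_i>0$, and $x_i=0$ otherwise. Let $z=(1-4\varepsilon)/\mu^2$. By (14) with $\lambda=\mu$, we have $x_i\le\operatorname{proj}_{[0,B_i]}f_i(z)$. It therefore suffices to prove $\sum_ix_i\ge z$, which gives $S_0\ge z$.

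If $d=1$, then $m(s_i)\ge s_i/2$ gives $\sum_ix_i\ge(1-\varepsilon)\mu/2=(1-\varepsilon)/\mu^2\ge z$.

Let $d>1$. Each identity holds at least $\underline r$, so $M\underline r\le1/d$. Since $F$ contains the multiples of $\underline r$, each positive $s_i$ has $m(s_i)\ge s_i-\underline r/2$. Together with $s_i\ge\underline r$, this gives $x_i\ge s_i-(1-\mu/2)\underline r$. By (5),
$$\sum_ix_i\ge1-\varepsilon-\frac{1-\mu/2}{d}=\mu^{-2}-\varepsilon\ge z .$$

**Construction.** Take $n^2$ validators with budget 1, $c=1/n$ and $\kappa=2-4/n$. Add $n$ validators with budget $\lfloor(d-1)n\rfloor+1$ and cost $q/4$. The total budget is $N=dn^2+O(n)$. Set $\alpha=\sqrt N$, so that the unit reward is always at least 1.

Under the design $(1,1)$, stakes equal identity counts. Validators of the first kind have $C(1)<1$. Those of the second kind have marginal reward at least $1/2$ and marginal cost $1/4$. Staking the entire budget is thus strictly dominant for everyone. Hence $S=D_{\mathrm{op}}=N$, $D_{\mathrm{op}}/M\to d$ and $H=O(1/n)$.

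In the unconstrained market, let $v=p(S_0)=\sqrt{N/S_0}\ge1$. A validator of the first kind stakes at most $v/\kappa$, so $N/v^2\le N-n^2(1-v/\kappa)$. Equivalently,
$$\frac N{n^2}\,(1-v^{-2})\ge1-\frac v\kappa .$$
Since $N/n^2\to d$ and $\kappa\to2$, comparison with (5) gives $\liminf v\ge\mu_d$. The upper bound gives $\limsup v\le\mu_d$. Therefore $S/S_0=v^2\to\mu_d^2$. $\square$
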